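# On the Exact Worst-Case Rate of the Restarted Halpern Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the speed of the Halpern iteration survives when its anchor is reset. For nonexpansive mappings with a fixed point in a real Hilbert space, and for any nonincreasing sequence of epoch lengths, we determine the worst-case residual exactly. It is attained by a plane rotation. This covers every iterate of the periodically restarted method, and no error bound is assumed. Lieder's bound for the Halpern iteration and the bound of Gu and Yang for the proximal point algorithm are the two extreme cases. For arbitrary epoch lengths we determine the worst case up to a factor of two. The proofs rest on a sharp relation between the angle by which one epoch turns the error, or the residual, and the factor by which it shortens it.

**Key words:** Halpern iteration, restarts, nonexpansive mappings, exact worst-case bounds

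## 1 Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to H$ is nonexpansive, and $g(x):=\frac12(x-T(x))$ is the halved residual. The Halpern iteration [4] with anchor $x_0$ is

$$x_{j+1}:=\tfrac{1}{j+2}\,x_0+\tfrac{j+1}{j+2}\,T(x_j), \tag{1}$$

and we write $\mathcal H_k(x_0):=x_k$. Lieder [7] proved the tight estimate

$$\|g(x_k)\|\le \frac{\|x_0-x_*\|}{k+1}\qquad\text{for all }x_*\in \operatorname{Fix}(T). \tag{2}$$

In practice the anchor is reset to the current iterate from time to time. Given epoch lengths $k_1,\dots,k_N\ge1$, the *restarted Halpern iteration* is

$$y_m:=\mathcal H_{k_m}(y_{m-1}),\qquad m=1,\dots,N. \tag{3}$$

Restarts are usually analyzed under a growth condition, such as strong monotonicity [5], uniform monotonicity [10] or sharpness [8, 9]. See also [13] for adaptive restarts in augmented Lagrangian methods. Our question is what replaces (2) for the iteration (3) when $T$ is merely nonexpansive.

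We know of exact answers in two cases only. One is $N=1$. The other is $k_1=\dots=k_N=1$, where (3) is the Krasnoselskii–Mann iteration with step $\frac12$, or equivalently the proximal point algorithm. There Gu and Yang [3] obtained the constant $\big(N^N/(N+1)^{N+1}\big)^{1/2}$ and showed that a rotation attains it; see also [6, Theorem 4.9]. Both results come from semidefinite performance estimation [2, 12].

For $N$ epochs of length $k$, the known tools give the constant $\min\{1/(k+1),\,1/\sqrt{kN}\}$. The second term follows from (11) below and the fact that $\mathcal H_k$ is $\frac{k}{k+1}$-averaged. We show that the true constant is smaller by a factor of order $\sqrt{\min\{k,N\}}$, and we compute it exactly. The starting point is an intermediate inequality from Lieder's proof. We use it to show that one epoch can turn the error or the residual only by shortening it at least as much as a rotation would.

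## 2 Main Result

For $k\ge1$ let

$$\rho_k(\alpha):=\frac{\sin((k+1)\alpha)}{(k+1)\sin\alpha},$$

extended by continuity. If $T$ is the rotation $x\mapsto e^{2\mathrm i\alpha}x$ of $\mathbb C=\mathbb R^2$, then

$$\mathcal H_k(x)=\frac1{k+1}\sum_{j=0}^k e^{2\mathrm i j\alpha}x=\rho_k(\alpha)e^{\mathrm ik\alpha}x. \tag{4}$$

With the epoch lengths we associate the numbers

$$M:=\max_{0\le\alpha\le\pi/2}\ \sin\alpha\prod_{m=1}^N|\rho_{k_m}(\alpha)|,\qquad S:=\sum_{m=1}^N k_m(k_m+2). \tag{5}$$

**Theorem 2.1.** *Let $x_*\in\operatorname{Fix}(T)$ and $k_1\ge k_2\ge\dots\ge k_N\ge1$. Then the iterates (3) satisfy*

$$\tfrac12\|y_N-T(y_N)\|\le M\,\|y_0-x_*\|. \tag{6}$$

*Equality holds for a rotation of $\mathbb R^2$ and every starting point.*

**Remark 2.1.** The lengths $(k,\dots,k,j)$ with $1\le j\le k$ are admissible, so (6) is the exact bound at every iterate of the method with restart period $k$. For $N=1$ it is (2), and for $k=1$ it is the bound of [3]. In Section 3 we show that

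$$\frac{3}{4S}\le M^2\le\frac{3}{eS},\qquad\text{and}\qquad M^2\ge\frac3S\Big(1-\frac1N\Big)^N\ \text{ if } k_1=\dots=k_N. \tag{7}$$

For period $k$ this gives $M\sim\sqrt{3/(eNk(k+2))}$ as $N\to\infty$, uniformly in $k$.

**Theorem 2.2.** *Let $x_*\in\operatorname{Fix}(T)$ and let $k_1,\dots,k_N\ge1$ be arbitrary. Then*

$$\tfrac12\|y_N-T(y_N)\|\le\Big((k_N+1)^2+\tfrac13\sum_{m<N}k_m(k_m+2)\Big)^{-1/2}\|y_0-x_*\|\le\sqrt{3/S}\,\|y_0-x_*\|. \tag{8}$$

*For the same epoch lengths, some rotation of $\mathbb R^2$ satisfies $\frac12\|y_N-T(y_N)\|\ge\frac12\sqrt{3/S}\,\|y_0-x_*\|$.*

Estimate (8) involves only the lengths that actually occur, so it also applies to adaptive restart rules. It is an analogue of the estimate of Brézis and Lions [1] for products of resolvents. Both theorems are deduced from the following description of a single epoch.

**Theorem 2.3.** *Let $k\ge1$. Let $(p,q)$ be either the pair of errors $(x_0-x_*,\,x_k-x_*)$, where $x_*\in\operatorname{Fix}(T)$, or the pair of residuals $(g(x_0),g(x_k))$. If $q\ne0$, then $p\neq0$, the angle between $p$ and $q$ equals $k\beta$ for some $\beta\in[0,\frac{\pi}{k+1})$, and*

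$$\|q\|\le\rho_k(\beta)\,\|p\|. \tag{9}$$

**Remark 2.2.** By (4), the rotation by $2\beta$ gives equality for both pairs whenever $0<\beta<\frac\pi{k+1}$. For $k=1$ the curve $\rho_k(\beta)e^{\mathrm ik\beta}$ is the circle that describes firm nonexpansiveness. For $k\to\infty$ it tends to the main loop of the cochleoid $r=\sin\phi/\phi$. Describing a mapping by ratios and angles is the idea behind scaled relative graphs [11]. Those graphs, however, compare two arbitrary starting points, and for such comparisons Theorem 2.3 is false (Example 3.2).

We first collect some known facts. Nonexpansiveness of $T$ is equivalent to

$$\|g(x)-g(y)\|^2\le\langle g(x)-g(y),x-y\rangle\qquad\text{for all }x,y\in H. \tag{10}$$

Summing (10) for the pairs $(x_l,x_{l-1})$, $1\le l\le j$, with weights $l(l+1)$ gives Lieder's inequality [7, (12)], which needs no fixed point:

$$j\,\|g(x_j)\|^2\le\langle g(x_j),x_0-x_j\rangle\qquad(j\ge0). \tag{11}$$

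The iteration (1) can be written as

$$(j+1)x_j-jx_{j-1}=x_0-2j\,g(x_{j-1})\qquad(j\ge1). \tag{12}$$

Finally, for $0<\alpha<\frac{\pi}{k+1}$ put

$$\omega_k(\alpha):=-\frac{\rho_k'(\alpha)}{\rho_k(\alpha)}=\cot\alpha-(k+1)\cot((k+1)\alpha). \tag{13}$$

The function $x\cot x$ is strictly decreasing and concave on $(0,\pi)$, and $-\omega_k(\alpha)/k$ is the slope of its chord over $[\alpha,(k+1)\alpha]$. Hence $\omega_k>0$, and $\omega_k(\alpha)/k$ is nondecreasing in $k$. In particular, $\rho_k$ decreases strictly from $1$ to $0$ on $[0,\frac\pi{k+1}]$. We write $U_n(\alpha):=\sin(n\alpha)/\sin\alpha$, so that $U_{k+1}=(k+1)\rho_k$.

If $p=0$ in Theorem 2.3, then $x_0$ is a fixed point and $q=0$. After rescaling we may therefore assume $\|p\|=1$ in the next two proofs.

**Proof of Theorem 2.3 for the errors, based on Ptolemy's inequality:**

Translate so that $x_*=0$, and let $s_n:=nx_{n-1}$ for $n\ge1$. Then

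$$\|s_{n+1}-x_0\|\le\|s_n\|,\qquad \|s_{n+1}-s_n\|\le1. \tag{14}$$

The first inequality holds because $s_{n+1}-x_0=nT(x_{n-1})$. For the second, add (11) for $j=n-1$ and (10) for the pair $(x_{n-1},0)$. This gives $n\|g(x_{n-1})\|^2\le\langle g(x_{n-1}),x_0\rangle$, that is, $\|x_0-2ng(x_{n-1})\|\le1$. Now use (12).

By (14) we have $\|s_n\|\le n$. So for $n\ge2$ there is a unique $\beta_n\in[0,\pi/n]$ with $\|s_n\|=U_n(\beta_n)$. We claim that

$$\|s_n-x_0\|\le U_{n-1}(\beta_n)\qquad(n\ge2). \tag{15}$$

For $n=2$ this is (14). Assume (15) for some $n$, write $\mu:=\beta_n$ and $\alpha:=\beta_{n+1}$, and suppose that $\|s_{n+1}-x_0\|>U_n(\alpha)$. Then (14) gives $U_n(\mu)>U_n(\alpha)\ge0$, so $\mu<\alpha$. Ptolemy's inequality for the four points $0,x_0,s_n,s_{n+1}$ reads

$$\|s_n\|\,\|s_{n+1}-x_0\|\le\|x_0\|\,\|s_{n+1}-s_n\|+\|s_{n+1}\|\,\|s_n-x_0\|.$$

Together with (14) and (15) it shows that $\Delta_n<1$, where

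$$\Delta_j:=U_j(\mu)U_j(\alpha)-U_{j-1}(\mu)U_{j+1}(\alpha).$$

On the other hand $\Delta_1=1$. As in Sturm's comparison argument, the recurrence $U_{j+1}(\theta)+U_{j-1}(\theta)=2\cos\theta\;U_j(\theta)$ gives

$$\Delta_{j+1}-\Delta_j=2(\cos\mu-\cos\alpha)\,U_j(\mu)\,U_{j+1}(\alpha)\ge0\qquad(1\le j\le n-1).$$

Thus $\Delta_n\ge1$. This contradiction proves (15).

Now take $n=k+1$. Since $q\ne0$, we have $\beta_n<\pi/n$. The identity $U_n(\theta)e^{\mathrm i(n-1)\theta}-1=U_{n-1}(\theta)e^{\mathrm in\theta}$ shows that

$$U_{n-1}(\beta_n)^2=1+\|s_n\|^2-2\|s_n\|\cos(k\beta_n).$$

By (15) and the law of cosines, the angle $k\beta$ between $x_0$ and $s_n$ is at most $k\beta_n$. Hence $\beta\le\beta_n<\frac\pi{k+1}$ and $\|x_k\|=\rho_k(\beta_n)\le\rho_k(\beta)$. $\square$

**Proof of Theorem 2.3 for the residuals, based on a weighted sum:**

Let $b:=g(x_0)$, $\sigma_j:=j\,g(x_{j-1})$ and $P_j:=\sigma_1+\dots+\sigma_j$. By (12), $P_j=\frac{j+1}2(x_0-x_j)$. For $j\ge2$, inequality (11) at the index $j-1$ and inequality (10) for the pair $(x_0,x_{j-1})$ become

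$$j(j-1)\|g(x_{j-1})\|^2\le2\langle g(x_{j-1}),P_{j-1}\rangle,\qquad j\|b-g(x_{j-1})\|^2\le2\langle b-g(x_{j-1}),P_{j-1}\rangle.$$

Since $\|b\|=1$, their sum is

$$\|\sigma_j\|^2\le2\langle b,P_j\rangle-j. \tag{16}$$

This is a discrete form of the speed limit in the brachistochrone problem, and we compare $P_j$ with a discrete cycloid.

Let $b^\perp$ be any unit vector orthogonal to $b$, adding a dimension to $H$ if necessary. Put $\nu(\theta):=\cos\theta\,b+\sin\theta\,b^\perp$. We claim that

$$\langle\nu(k\beta),P_k\rangle\le\tfrac k2\,U_{k+1}(\beta)\qquad(0\le\beta\le\pi/k). \tag{17}$$

By continuity it suffices to treat $0<\beta<\pi/k$. Define

$$\tau_j:=\sum_{l=0}^{j-1}\nu(2l\beta)=U_j(\beta)\,\nu((j-1)\beta),\qquad Q_j:=\tau_1+\dots+\tau_j.$$

Both $\|\tau_j\|^2$ and $2\langle b,Q_j\rangle-j$ equal $j+2\sum_{l=1}^{j-1}(j-l)\cos(2l\beta)$. Let $\delta_j:=\sigma_j-\tau_j$, so that $\delta_1=0$. Subtracting this equality from (16) and dropping $\|\delta_j\|^2$, we get

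$$\langle\tau_j,\delta_j\rangle\le\langle b,\delta_2+\dots+\delta_j\rangle .$$

We add these inequalities for $j=2,\dots,k$ with the weights $\ell_j:=\cot((j-1)\beta)-\cot(j\beta)>0$. These weights satisfy

$$\ell_j\tau_j=\cot((j-1)\beta)\,b+b^\perp,\qquad\sum_{l=j}^k\ell_l=\cot((j-1)\beta)-\cot(k\beta).$$

The terms with $\cot((j-1)\beta)$ therefore cancel, and what remains is $\langle\cot(k\beta)\,b+b^\perp,P_k-Q_k\rangle\le0$. Multiplying by $\sin(k\beta)>0$ gives

$$\langle\nu(k\beta),P_k\rangle\le\langle\nu(k\beta),Q_k\rangle=\sum_{j=1}^k\frac{\sin(j\beta)\cos((k+1-j)\beta)}{\sin\beta}=\tfrac k2\,U_{k+1}(\beta).$$

The last step pairs $j$ with $k+1-j$. This proves (17).

Now let $k\beta\in[0,\pi]$ be the angle between $b$ and $q=g(x_k)\ne0$, and choose $b^\perp$ so that $q=\|q\|\,\nu(k\beta)$. By (11) and (17),

$$k\|q\|\le\tfrac2{k+1}\langle\nu(k\beta),P_k\rangle\le k\,\rho_k(\beta).$$

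Since $\rho_k\le0$ on $[\frac\pi{k+1},\frac\pi k]$, it also follows that $\beta<\frac\pi{k+1}$. $\square$

To combine several epochs we need (9) in the form of quadratic inequalities. For $u,v\in H$ and $0<\theta<\pi$ define

$$[u,v]_\theta:=\frac{\langle u,v\rangle-\frac12\cos\theta\,(\|u\|^2+\|v\|^2)}{\sin\theta}.$$

For unit vectors, this is nonnegative exactly when their angle is at most $\theta$. If $A,B>0$ and $A+B<\pi$, then expanding the square shows that

$$[u,w]_{A+B}-[u,v]_A-[v,w]_B=\frac{\|\sin B\;u-\sin(A+B)\,v+\sin A\;w\|^2}{2\sin A\,\sin B\,\sin(A+B)}\ge0. \tag{18}$$

In Section 5 we deduce from Theorem 2.3 that both pairs $(p,q)$ satisfy

$$[p,\hat q]_{k\alpha}\ge\frac{k}{2\omega_k(\alpha)}\big(\|\hat q\|^2-\|p\|^2\big),\qquad\text{where }\hat q:=\frac q{\rho_k(\alpha)},\quad0<\alpha<\frac\pi{k+1}, \tag{19}$$

and

$$\|q\|^2+\frac{k+2}{3k}\,\|p-q\|^2\le\|p\|^2. \tag{20}$$

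**Proof of the bound (6):**

For $N=1$ we have $M=1/(k_1+1)$, and (6) is (2). Let $N\ge2$, $n_m:=k_m+1$ and $n:=\max_m n_m$. On $(0,\frac\pi{2n}]$ consider the positive continuous functions

$$w_m(\alpha):=\tan\alpha\;\omega_{k_m}(\alpha)=1-n_m\tan\alpha\,\cot(n_m\alpha).$$

They tend to $0$ as $\alpha\to0$, and one of them equals $1$ at the right endpoint. We can therefore fix $\alpha\in(0,\frac\pi{2n})$ with

$$w_1+\dots+w_N=1. \tag{21}$$

Put $t:=\tan\alpha$, $c_m:=\omega_{k_m}(\alpha)/k_m$ and $W_m:=w_1+\dots+w_m$. Then $w_m=c_mk_mt$, $W_0=0$ and $W_N=1$.

We normalize the errors and residuals by their sizes for the rotation by $2\alpha$. With $r_0:=1$ and $r_m:=\rho_{k_1}(\alpha)\cdots\rho_{k_m}(\alpha)>0$, let

$$u_m:=\frac{y_m-x_*}{r_m},\qquad v_m:=\frac{g(y_m)}{r_m\sin\alpha},\qquad X_m:=\tfrac12\|u_m\|^2,\qquad Y_m:=\tfrac12\|v_m\|^2 .$$

Since $r_N\sin\alpha\le M$, it suffices to prove $Y_N\le X_0$. Define

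$$E_m:=[v_m,u_m]_{\pi/2-\alpha},\qquad F_m:=[v_m,u_{m-1}]_{\pi/2-n_m\alpha},\qquad D_m:=\frac{\langle v_m,u_m\rangle-\sin\alpha\,\|v_m\|^2}{\cos\alpha}.$$

Inequality (10) for the pair $(y_m,x_*)$ gives $D_m\ge0$. Directly from the definitions,

$$E_m=D_m+t\,(Y_m-X_m). \tag{22}$$

Each epoch contributes three inequalities. Since $(\frac\pi2-n_m\alpha)+k_m\alpha=\frac\pi2-\alpha$, we may apply (18) to the triples $(v_m,u_{m-1},u_m)$ and $(v_{m-1},v_m,u_{m-1})$. This gives

$$[u_{m-1},u_m]_{k_m\alpha}\le E_m-F_m,\qquad[v_{m-1},v_m]_{k_m\alpha}\le E_{m-1}-F_m .$$

By (19), applied once to the errors and once to the residuals,

$$X_m-X_{m-1}\le c_m(E_m-F_m),\qquad Y_m-Y_{m-1}\le c_m(E_{m-1}-F_m). \tag{23}$$

The third inequality is (11) at the end of the epoch, namely $k_m\|g(y_m)\|^2\le\langle g(y_m),y_{m-1}-y_m\rangle$. After division by $r_m^2\sin\alpha\cos\alpha$ it reads

$$\frac{\langle v_m,u_{m-1}\rangle}{\rho_{k_m}(\alpha)\cos\alpha}\ge D_m+2n_mt\,Y_m .$$

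We insert $\langle v_m,u_{m-1}\rangle=\cos(n_m\alpha)F_m+\sin(n_m\alpha)(Y_m+X_{m-1})$ and obtain

$$(1-w_m)F_m\ge D_m+n_mt\,(Y_m-X_{m-1}). \tag{24}$$

Now consider $Z_m:=(1-W_m)X_m+W_mY_m$, which passes from $Z_0=X_0$ to $Z_N=Y_N$. Its increments are

$$Z_m-Z_{m-1}=(1-W_m)(X_m-X_{m-1})+W_{m-1}(Y_m-Y_{m-1})+c_mk_mt\,(Y_m-X_{m-1}).$$

The coefficients $1-W_m$ and $W_{m-1}$ are nonnegative and add up to $1-w_m$. Using (23), (24) and (22) in this order, we find

$$\begin{aligned}
\frac{Z_m-Z_{m-1}}{c_m}&\le(1-W_m)E_m+W_{m-1}E_{m-1}-(1-w_m)F_m+k_mt\,(Y_m-X_{m-1})\\
&\le(1-W_m)E_m+W_{m-1}E_{m-1}-D_m-t\,(Y_m-X_{m-1})\\
&=(W_{m-1}E_{m-1}+tX_{m-1})-(W_mE_m+tX_m).
\end{aligned}$$

By (22) again, $W_mE_m+tX_m=W_mD_m+tZ_m$. With $\gamma_m:=c_m/(1+tc_m)>0$ we therefore have

$$Z_m-Z_{m-1}\le\gamma_m\,(W_{m-1}D_{m-1}-W_mD_m).$$

Summation over $m$ yields

$$Y_N-X_0\le\sum_{m=1}^{N-1}(\gamma_{m+1}-\gamma_m)\,W_mD_m-\gamma_ND_N. \tag{25}$$

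Since $k_{m+1}\le k_m$, the observation after (13) gives $c_{m+1}\le c_m$, and hence $\gamma_{m+1}\le\gamma_m$. So the right-hand side of (25) is nonpositive. $\square$

**Proof of the bound (8):**

Theorem 2.3 gives $\|g(y_m)\|\le\|g(y_{m-1})\|$, and (11) gives $\|y_m-y_{m-1}\|\ge k_m\|g(y_m)\|$. By (20) for the errors,

$$\|y_{m-1}-x_*\|^2-\|y_m-x_*\|^2\ge\tfrac13k_m(k_m+2)\,\|g(y_N)\|^2 .$$

Sum this over $m<N$ and add $\|y_{N-1}-x_*\|^2\ge(k_N+1)^2\|g(y_N)\|^2$, which is (2) for the last epoch. $\square$

## 3 Tightness and choice of epoch lengths

**Example 3.1.** Let $T(x)=e^{2\mathrm i\alpha}x$ on $\mathbb C$ with $0<\alpha\le\pi/2$, so that $x_*=0$. Then $\|g(x)\|=\sin\alpha\,\|x\|$, and (4) gives

$$\|g(y_N)\|=\sin\alpha\prod_{m=1}^N|\rho_{k_m}(\alpha)|\;\|y_0\|$$

for any epoch lengths. Choosing a maximizer in (5) gives equality in (6), which completes the proof of Theorem 2.1. Together with the first inequality in (7), it also completes the proof of Theorem 2.2. $\square$

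The proof of (6) produced the constant $r_N\sin\alpha$, so the solution $\alpha$ of (21) is itself a maximizer in (5). For $N\ge2$ epochs of length $k$, equation (21) reads

$$\tan((k+1)\alpha)=\frac{N(k+1)}{N-1}\tan\alpha .$$

For example,

$$M^2=\frac1{N+1}\Big(\frac N{N+1}\Big)^N\ \text{ for }k=1,\qquad M^2=\frac3{4(2N+1)}\Big(\frac{2N}{2N+1}\Big)^{2N}\ \text{ for }k=2 .$$

**Proof of (7):** The numbers $M$ and $S$ do not depend on the order of the epochs, so we may sort them. The classical identity $U_n(\alpha)=2^{n-1}\prod_{j=1}^{n-1}\sin(\alpha+j\pi/n)$, used at $\alpha$ and at $-\alpha$, gives

$$\rho_k(\alpha)^2=\prod_{j=1}^k\Big(1-\frac{\xi}{\sin^2(j\pi/(k+1))}\Big),\qquad\xi:=\sin^2\alpha .$$

Comparing the terms of order $\alpha^2$ shows that the coefficients of $\xi$ in these factors add up to $-k(k+2)/3$. Hence

$$M^2=\max_{0\le\xi\le1}\ \xi\prod_l(1-\varepsilon_l\xi),\qquad\text{where}\quad\varepsilon_l>0,\quad\sum_l\varepsilon_l=S/3\ge1 .$$

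The maximum is attained at some $\alpha\le\pi/(2k_1+2)$; for $N=1$ take $\alpha=\pi/(2k_1+2)$. All factors are positive there, so $M^2\le\max_\xi\xi e^{-\xi S/3}=3/(eS)$.

At $\xi=3/(2S)$ the product is at least $1-\sum_l\varepsilon_l\xi=\frac12$, which gives $M^2\ge3/(4S)$.

For $N\ge2$ equal epochs take $\xi=3/S$. Then $\varepsilon_l\xi\le1/N$ and $\sum_l\varepsilon_l\xi=1$. The remaining bound follows from $1-x\ge(1-1/N)^{Nx}$ on $[0,1/N]$. For $N=1$ it is trivial. $\square$

For large $N$, the method with period $k$ thus needs about $3\|y_0-x_*\|^2/(e(k+2)\varepsilon^2)$ evaluations of $T$ to guarantee $\|g(y_N)\|\le\varepsilon$. This is fewer than for the Krasnoselskii–Mann iteration with step $\frac12$ by the factor $(k+2)/3$. Compared with a single epoch of the same total length, the residual bound is worse by a factor of order $\sqrt N$.

The bound (2) is attained on the real line [7, Example 3.1]. The loss caused by restarts, in contrast, needs two dimensions.

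**Example 3.2.** Let $H=\mathbb R$ and $x_*=0<y_0$. Let the epoch lengths be arbitrary, with sum $K$, and suppose that $g(y_N)\ne0$. By Theorem 2.3 all $y_m$ are positive, and with (10) we get $g(y_m)\ge g(y_N)>0$. Then (11) gives $y_{m-1}-y_m\ge k_mg(y_N)$, and (10) gives $y_N\ge g(y_N)$. Consequently

$$g(y_N)\le \frac{y_0}{K+1},$$

exactly as without restarts.

Equality holds for Lieder's mapping, for which $g$ is the projection onto $[-\delta,\delta]$ with $\delta:=y_0/(K+1)$. Indeed, each of the $K$ steps lowers the iterate by $\delta$.

For the same mapping, $\mathcal H_{K+1}$ has slope $-K/(K+2)$ immediately to the left of $y_0$. The difference of two trajectories can therefore reverse its direction, as asserted in Remark 2.2. $\square$

## 4 Conclusions

For nonincreasing epoch lengths, the worst case of the restarted Halpern iteration over all nonexpansive mappings with a fixed point equals its worst case over plane rotations. For arbitrary epoch lengths it lies between $\frac12\sqrt{3/S}$ and $\sqrt{3/S}$.

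We have not determined the exact constant for lengths that increase. The order of the epochs enters only in the last step, (25). Moreover, $D_m$ is a positive multiple of $\|y_m-x_*\|^2-\|T(y_m)-x_*\|^2$. So (6) holds for all epoch lengths whenever $T$ preserves the distance to $x_*$ at the points $y_1,\dots,y_{N-1}$. Whether (6) holds for all epoch lengths and all nonexpansive $T$ remains open.

## 5 Appendix, a technical convexity result

We derive (19) and (20) from Theorem 2.3. Both are trivial if $p=0$, so let $\|p\|=1$ by homogeneity. Define $\varphi:[0,1]\to\mathbb R$ by

$$\varphi\big(\rho_k(\beta)^2\big):=\rho_k(\beta)\cos(k\beta),\qquad0\le\beta\le\tfrac\pi{k+1}.$$

Theorem 2.3 implies $\|q\|\le1$ and

$$\langle p,q\rangle\ge\varphi(\|q\|^2). \tag{26}$$

For $q=0$ both sides vanish. Otherwise write $\|q\|=\rho_k(\beta')$ with $0\le\beta'<\frac\pi{k+1}$. By (9) and the monotonicity of $\rho_k$, the angle between $p$ and $q$ is at most $k\beta'$, which gives (26).

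The function $\varphi$ is convex. To see this, take $\beta_1,\beta_2\in[0,\frac\pi{k+1}]$ and $\lambda\in[0,1]$. Apply (26) to the errors of the mapping $\operatorname{diag}(e^{2\mathrm i\beta_1},e^{2\mathrm i\beta_2})$ on $\mathbb C^2$, with $x_*=0$ and $x_0=(\sqrt\lambda,\sqrt{1-\lambda})$. By (4), with $\xi_j:=\rho_k(\beta_j)^2$, the result is

$$\lambda\varphi(\xi_1)+(1-\lambda)\varphi(\xi_2)\ge\varphi\big(\lambda\xi_1+(1-\lambda)\xi_2\big).$$

Fix $0<\alpha<\frac\pi{k+1}$ and abbreviate $\rho:=\rho_k(\alpha)$ and $\omega:=\omega_k(\alpha)$. Since $\rho_k'(\alpha)=-\omega\rho$,

$$\varphi'(\rho^2)=\frac1{2\rho}\Big(\cos(k\alpha)+\frac k\omega\sin(k\alpha)\Big).$$

A convex function lies above its tangents, so (26) gives $\langle p,q\rangle\ge\rho\cos(k\alpha)+\varphi'(\rho^2)(\|q\|^2-\rho^2)$. Dividing by $\rho$, we obtain

$$\langle p,\hat q\rangle-\tfrac12\cos(k\alpha)\big(\|p\|^2+\|\hat q\|^2\big)\ge\frac{k\sin(k\alpha)}{2\omega}\big(\|\hat q\|^2-\|p\|^2\big).$$

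This is (19). As $\alpha\to0$ we have $\rho\to1$ and $\omega=\frac13k(k+2)\alpha+O(\alpha^3)$. In the limit the inequality becomes

$$-\|p-q\|^2\ge\frac{3k}{k+2}\big(\|q\|^2-\|p\|^2\big),$$

which is (20). $\square$
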